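# Subquadratic Online Gaussian Process Regression via Cascaded Ensembles: Uniform Bounds for Closed-Loop Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe learning-based Model Predictive Control (MPC) needs a Gaussian process (GP) uncertainty bound that holds on the whole domain and follows every new measurement. Updating or evaluating this bound takes order $M^2$ operations for a model with $M$ features, and order $N^2$ for a full GP with $N$ data points. We show that the quadratic cost can be avoided by widening the bound by a factor $1+\varepsilon$. For trigonometric features with arbitrary frequencies and weights, a randomized algorithm spends $\tilde O(M^{\omega-1})$ arithmetic operations on every update and $\tilde O(M)$ on every evaluation. Here $\omega$ is a matrix multiplication exponent, for instance $2.372$. With high probability, all $N$ updates together cost $\tilde O(NM+M^\omega)$, the best known cost of a single dense least-squares fit, and the bound is valid at all points and all times up to $N$. This holds even if the controller knows the internal state of the algorithm. For a full GP with bounded signal-to-noise ratio and a Lipschitz stationary kernel whose spectral measure can be sampled, the costs are $\tilde O(N^{\omega-1})$ per update and $\tilde O(N)$ per evaluation. The hidden factors are polynomial in the input dimension, in $1/\varepsilon$ and in logarithms. They are large, and the results are asymptotic.

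**Keywords:** Gaussian processes; Online regression; Uniform uncertainty bounds; Safe learning-based control; Randomized algorithms.

## 1 Introduction

GP-based MPC certifies safety through confidence intervals that contain the model error at every state–input pair [2]. Jagdt et al. [1] recently derived such intervals for the deterministic trigonometric feature GP (DTF-GP). Their model lowers the cost of adding a sample from $O(N^2)$ to $O(M^2)$. The cost remains quadratic, as does the cost of evaluating the posterior variance, and $M$ grows quickly with the input dimension and the roughness of the kernel. The quadratic update is commonly regarded as the limit for exact sequential inference [5]. This paper asks whether the safety certificate itself requires it.

Earlier approaches to fast updates fall into four groups.

(i) *Finite-dimensional models* [1,6,7] reduce $M$ but keep a rank-one update of cost $M^2$.

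(ii) *Hierarchical and sparse factorizations* [8,9,10] can reach near-linear total cost. They need particular kernels, and their cost grows exponentially with the intrinsic dimension of the inputs.

(iii) *Lazy and subsampled methods* [3,11,12] make expensive updates rare. The closest work to ours is by Jiang, Peng and Weinstein [13]. They maintain a low-accuracy least-squares solution in near-linear amortized time, with an additive term at least cubic in $M$. They also show that high accuracy requires $M^{2-o(1)}$ time per update under the online matrix–vector (OMv) conjecture [15]. Their guarantee concerns the residual norm rather than pointwise uncertainty, and individual updates can still be quadratic.

(iv) *Dynamic matrix inversion* [14] is subquadratic when few entries change. A new sample generally changes every entry of the feature Gram matrix.

To our knowledge, no existing method maintains a uniform bound for general features with subquadratic worst-case updates. We give one. Our contributions are:

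1. an algorithm that tracks the posterior of any bounded feature map with finite range, uniformly and under closed-loop data, at the costs in Table 1, with only polylogarithmic dependence on the size of the range (Theorem 2);
2. a uniform uncertainty bound on a continuous domain, within a factor $1+\varepsilon$ of the DTF-GP bound or of the full GP bound for a Lipschitz stationary kernel (Theorem 3), and the resulting safety guarantee for MPC (Corollary 5);
3. two reductions that limit further improvement for general features (Proposition 4).

**Table 1.** Arithmetic cost with $M$ features. For a full GP as in Theorem 3(b) with bounded signal-to-noise ratio, read $M=N$.

| Operation | Rank-one updates [1] | This paper |
|---|---|---|
| One update, worst case | $O(M^2)$ | $\tilde O(M^{\omega-1})$ |
| Mean and bound at one point | $O(M^2)$ | $\tilde O(M)$ |
| All $N$ updates | $O(NM^2)$ | $\tilde O(NM+M^\omega)$, with high probability |

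The algorithm represents covariances by random ensembles, as in ensemble Kalman filtering [16]. A single ensemble that serves a whole adaptive run is large: the analysis in [17] uses order $M\log N$ members. We show that a small ensemble is accurate for *every* continuation of the data that carries little information. We therefore keep a cascade of ensembles of geometrically decreasing size, and redraw each from the next larger one before it expires.

Several ingredients are borrowed. The schedule is the logarithmic method with background rebuilding [18,19]. Layered data structures with fast matrix multiplication were used for leverage scores in [20]. The batching rule follows [11], the batch solver is sketch-and-precondition [21], and Lemma A.1 is ridge leverage score sampling [22].

## 2 Problem statement

Consider a system $x_{t+1}=h(z_t)+g(z_t)$ with known $h$ and state–input pairs $z_t\in\mathcal Z\subset[0,1]^d$. Each component of the model error is learned separately, so we take $g$ to be scalar. The data are
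$$y_t=g(z_t)+e_t,\qquad t=1,\dots,N,$$
where the horizon $N$ is known. We rescale the outputs so that the nominal noise variance is one. The prior variance is then the signal-to-noise ratio.

For a feature map $\phi:\mathcal Z\to\mathbb R^M$ and an interval of times $\mathcal I$, let $\Phi_{\mathcal I}$ have rows $\phi(z_i)^\top$, $i\in\mathcal I$. Write $\Phi_t=\Phi_{(0,t]}$ and $V_t=I+\Phi_t^\top\Phi_t$. The posterior mean and variance are
$$\mu_t(z)=\phi(z)^\top V_t^{-1}\Phi_t^\top y_{1:t},\qquad \sigma_t^2(z)=\phi(z)^\top V_t^{-1}\phi(z).$$
We use the same symbols for the posterior of a kernel $k$. With $K_t$ the Gram matrix, let
$$\gamma_t=\ln\det(I+K_t)=\sum_{i\le t}\ln\bigl(1+\sigma_{i-1}^2(z_i)\bigr).\tag{1}$$

Suppose $g=g_0+g_1$, where $g_0$ has norm at most $B$ in the reproducing kernel Hilbert space $\mathcal H_k$ and $|g_1|\le p$ on $\mathcal Z$. Our benchmark is the confidence width
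$$\nu_t(z)=p+\sigma_t(z)\,\beta_t(\gamma_t),\qquad \beta_t(\gamma)=B+p\sqrt t+R\sqrt{\gamma+2\ln(1/\delta)},\tag{2}$$
where $R$ is the noise parameter below. For $p=0$, this is the standard full GP bound [4]. For the DTF kernel, it is the bound of [1, Sec. 4.1], with $p$ bounding the projection error and the residual term replaced by its computable bound $p\sqrt t$.

**Assumption 1 (closed-loop data).** There is a filtration $(\mathcal F_t)$ such that $z_t$ is $\mathcal F_{t-1}$-measurable, and $e_t$ is $\mathcal F_t$-measurable and conditionally $R$-sub-Gaussian given $\mathcal F_{t-1}$. The random numbers for computations begun at time $t$ are $\mathcal F_t$-measurable and independent of $(\mathcal F_{t-1},e_t)$.

The controller may thus use every random choice made so far. This matters because an MPC optimizer can steer toward points where the uncertainty is underestimated.

We count operations on real numbers, with elementary functions, rounding and random draws at unit cost. Fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. The value $2.372$ is admissible [23]. Cholesky factorization and inversion then also cost $O(n^\omega)$.

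We write $a\approx_\eta b$ for $e^{-\eta}b\le a\le e^\eta b$, using the semidefinite order for matrices. The letters $c,C$ denote absolute constants.

## 3 Online regression via cascaded ensembles

In this section, $\phi$ takes at most $F$ distinct values and $\|\phi(z)\|\le\kappa$. The algorithm needs the number $F$, but no list of the values. Continuous domains are treated in Section 4.2.

Given an accuracy $\varepsilon\in(0,\frac12]$ and a failure probability $\zeta\in(0,\frac12]$, set
$$L=\ln\frac{8NMF(1+\kappa)}{\varepsilon\zeta},\qquad \eta=c\,\varepsilon^4L^{-9},\qquad q_j=\min\bigl\{M,\;2^j\lceil C\eta^{-2}L^2\rceil\bigr\},$$
$$H=\lceil M^{\omega-2}\rceil,\qquad J=\lfloor\log_2N\rfloor+1,\qquad r=\lceil CL^2\rceil,$$
with $c$ small and $C$ large. The notation $\tilde O$ hides a fixed power of $L/\varepsilon$.

### 3.1 Ensembles and their refresh

An *ensemble* of level $j$ is a triple $(\tau,m,S)$ with $m\in\mathbb R^M$ and $S\in\mathbb R^{M\times q_j}$. It stands for the distribution $\mathcal N(m,SS^\top)$ of the feature coefficients after the first $\tau$ samples. We call $\tau$ its time stamp.

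We use the subsampled randomized Hadamard transform [24, Lemma 4.1]. For a fixed matrix $U$ with $n\le N$ rows and $q\le M$ columns, it provides a random $\Pi$ with $O(\eta^{-2}(q+L)L)$ rows such that $U^\top\Pi^\top\Pi U\approx_\eta U^\top U$ with probability at least $1-e^{-3L}$. Applying $\Pi$ to a vector costs $O(nL)$. If $n$ is below this number of rows, we take $\Pi=I$.

A *refresh* turns a parent $(\tau,m,S)$ of level $j+1$ into a child $(\tau',m',S')$ of level $j$. Let
$$\mathcal I=(\tau,\tau'],\qquad U=\Phi_{\mathcal I}S,\qquad A=I+U^\top U .$$
The matrices $U$ and $A$ are only applied to vectors.

1. Draw $\Pi$. Compute $\tilde U=(\Pi\Phi_{\mathcal I})S$ and a square matrix $W$ with $WW^\top=(I+\tilde U^\top\tilde U)^{-1}$.
2. Starting from $\alpha=0$, repeat $r$ times
$$\alpha\leftarrow\alpha+WW^\top\bigl(U^\top(y_{\mathcal I}-\Phi_{\mathcal I}m)-A\alpha\bigr).$$
Set $m'=m+S\alpha$.
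3. Set $S'=SWG^\top$, where $G$ has $q_j$ rows and independent $\mathcal N(0,1/q_j)$ entries. If $q_j=M$, take $G=I$.

### 3.2 Schedule

Refreshes are driven by *ticks* $t_1<t_2<\cdots$, with $t_0=0$. Let $\hat\sigma_t$ be the standard deviation output at time $t$. If $t_T$ is the latest tick when sample $t$ arrives, then $t$ becomes the next tick when
$$\sum_{t_T<i\le t}\hat\sigma_{i-1}^2(z_i)>\eta\qquad\text{or}\qquad t-t_T=H.\tag{3}$$
Let $T(t)$ be the number of ticks in $(0,t]$. We call $(t_{T-1},t_T]$ a *block*.

Ensemble $(j,i)$ has level $j\le J$ and time stamp $t_{i2^j}$. The initial ensembles $(j,0)$ have $m=0$ and $S=G^\top$, with $G\in\mathbb R^{q_j\times M}$ as in step 3. For $i\ge1$, ensemble $(j,i)$ is refreshed from the parent
$$\bigl(j+1,\;\max\{0,\lfloor i/2\rfloor-1\}\bigr).$$
This work is divided evenly among the ticks numbered $i2^j,\dots,(i+1)2^j-1$. The parent is therefore finished before the child is begun, and ensemble $(0,i)$ is completed at tick $i$.

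The outputs at time $t$ use the mean $m$ and factor $S$ of ensemble $(0,T(t))$:
$$\hat\mu_t(z)=m^\top\phi(z),\qquad \hat\sigma_t(z)=\|S^\top\phi(z)\|,\qquad \hat\gamma_t=\sum_{i\le t}\ln\bigl(1+\hat\sigma_{i-1}^2(z_i)\bigr).$$

### 3.3 Cost per step

**Proposition 1.** Initialization costs $\tilde O(M^2)$. Apart from one evaluation of $\phi$, a prediction costs $\tilde O(M)$, an update costs $\tilde O(M^{\omega-1})$ at a tick, and any other update costs $\tilde O(M)$.

*Proof.* Initialization creates $J+1$ matrices with at most $M^2$ entries each. Predictions and the test (3) cost $O(Mq_0)=\tilde O(M)$.

A refresh at level $j$ covers at most $3\cdot2^j$ blocks, so $|\mathcal I|\le3\cdot2^jH$. Let $q=q_{j+1}$. Computing $\Pi\Phi_{\mathcal I}$ and performing step 2 cost $\tilde O(|\mathcal I|M+Mq)$. The remaining products split into $\tilde O(M/q)$ products of $q\times q$ matrices, and so cost $\tilde O(Mq^{\omega-1})$ together with the factorization. Since
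$$q^{\omega-1}\le qM^{\omega-2}=\tilde O(2^jM^{\omega-2}),$$
the refresh costs $\tilde O(2^jM^{\omega-1})$. It is spread over $2^j$ ticks, and there are $J+1\le 2L$ levels. ∎

## 4 Uniform uncertainty bound

### 4.1 Accuracy of the posterior

Our main result needs no assumption on $g$. It measures the signal by
$$B_t=\bigl(g_{1:t}^\top(I+\Phi_t\Phi_t^\top)^{-1}g_{1:t}\bigr)^{1/2},\qquad g_{1:t}=(g(z_i))_{i\le t}.$$
If $g=\phi^\top x$ for a coefficient vector $x$, then $B_t\le\|x\|$.

**Theorem 2.** Let $\phi:\mathcal Z\to\mathbb R^M$ take at most $F$ values, with $\|\phi\|\le\kappa$, and let Assumption 1 hold. With probability at least $1-\zeta$, for all $t\le N$ and all $z\in\mathcal Z$,
$$\hat\sigma_t^2(z)\approx_\varepsilon\sigma_t^2(z),\tag{4}$$
$$|\hat\mu_t(z)-\mu_t(z)|\le\varepsilon\,\sigma_t(z)\bigl(B_t+R\sqrt{\gamma_t+1}\bigr).\tag{5}$$
On the same event, initialization and the first $t$ updates cost $t$ evaluations of $\phi$ and
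$$\tilde O\bigl(M^2+tM+\gamma_tM^{\omega-1}\bigr)\le\tilde O(tM+M^\omega)$$
further operations.

*Proof outline.* A Gaussian compression to $\tilde O(s)$ columns preserves the regression problem for all future data of effective dimension at most $s$ (Lemma A.2). Rule (3) keeps the data seen by a level-$j$ ensemble within effective dimension $O(2^j)$, which gives (4). The cascade's mean is then a linear predictor whose weights are close to the exact ones. Lemma A.3 shows that adaptivity cannot align the difference of the weights with the noise, which gives (5). Appendix B contains the full proof.

### 4.2 Bounds for the DTF-GP and the full GP

Let $k$ be a stationary kernel on $\mathbb R^d$ such that, for some $\Lambda\ge1$,
$$k(z,z)=\kappa^2>0,\qquad k(z,z)-k(z,z')\le\kappa^2\Lambda\|z-z'\|_\infty .\tag{6}$$
This covers every DTF kernel with finitely many features, the squared-exponential kernel, and Matérn kernels of smoothness at least $1/2$.

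**Theorem 3.** Let Assumption 1 and (6) hold, and let $\varepsilon,\delta,\zeta\in(0,\frac12]$. Suppose $g=g_0+g_1$ with $\|g_0\|_{\mathcal H_k}\le B$ and $|g_1|\le p$. Consider either of two cases:

- **(a)** $k$ is a DTF kernel with $M$ features, with arbitrary frequencies and positive weights;
- **(b)** the spectral measure of $k$ can be sampled, and $M$ denotes $1+N\kappa^2$.

There is a randomized online algorithm with outputs $\hat\mu_t,\hat\sigma_t,\hat\nu_t$ such that, with probability at least $1-\delta-\zeta$, for all $t\le N$ and $z\in\mathcal Z$,
$$|g(z)-\hat\mu_t(z)|\le\hat\nu_t(z)\le(1+\varepsilon)\,\nu_t(z),\qquad \hat\sigma_t^2(z)\approx_\varepsilon\sigma_t^2(z).\tag{7}$$
Here $\sigma_t$ and $\nu_t$ belong to the exact posterior of $k$.

Every update costs $\tilde O(M^{\omega-1})$ and every prediction costs $\tilde O(M)$. On the same event, initialization and all updates together cost $\tilde O(NM+M^\omega)$. The hidden factors are polynomial in $d$, $1/\varepsilon$ and $\ln(NM\Lambda(1+\kappa)/\zeta)$.

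*Proof outline.* We round the inputs to a fine grid and, in case (b), draw $\tilde O(M)$ random Fourier features. We run the cascade with accuracy $\varepsilon_0=\varepsilon/10$ and output
$$\hat\nu_t(z)=p+e^{3\varepsilon_0}\hat\sigma_t(z)\,\beta_t(\hat\gamma_t).\tag{8}$$
Appendix C contains the full proof.

The comparison in (7) is with the a posteriori bound for the data actually observed. It therefore remains tight when the trajectory concentrates near a set point and $\gamma_t$ is small.

**Remark (scope).** The exponents in the hidden factors have not been optimized, and we claim no speedup at present problem sizes. Unlike the DTF-GP, the cascade stores past data. Hyperparameters are fixed, and floating-point errors are not analyzed. With classical matrix multiplication ($\omega=3$), predictions still cost $\tilde O(M)$ and the total is $\tilde O(NM+M^3)$, but the worst-case update is quadratic.

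### 4.3 Limits of further improvement

The next statement concerns algorithms that accept arbitrary feature vectors, as the cascade does. Such algorithms need order $NM$ operations to read their input. We make no lower-bound claim for trigonometric features specifically.

**Proposition 4.**

(i) Let $A\in\mathbb R^{M\times M}$ satisfy $\|A\|\le1$ and $\|A^{-1}\|\le M^a$. Any algorithm with guarantee (5) solves $Ax=b$ to entrywise error $M^{-a}\|x\|$, using $M$ updates and $M$ predictions with $F=2M$ and $\kappa=2M^{2a}$.

(ii) Assume the OMv conjecture, and let $F=2M$, $\varepsilon=1/(4M^2)$ and $\zeta=1/3$. No word-RAM algorithm with polynomial initialization and update time achieves (4) with prediction time $O(M^{2-a})$ for a constant $a>0$.

*Proof.* (i) Use the rows of $\kappa A$ as features and $\kappa b$ as noiseless outputs, and predict at the unit vectors. There $\sigma_M\le M^a/\kappa$, and the exact mean is within $\sigma_M\|x\|$ of the corresponding entry of $x$. By (5), $\hat\mu_M$ adds at most the same error.

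(ii) Let $M=2n$, $A\in\{0,1\}^{n\times n}$ and
$$\Sigma=\tfrac12I+\tfrac1{4n}\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}.$$
Its eigenvalues lie in $[\frac14,\frac34]$. Inserting the rows of $(\Sigma^{-1}-I)^{1/2}$ gives $V_M^{-1}=\Sigma$. The variance at $(u,v)\in\{0,1\}^{2n}$ is then
$$\tfrac12(\|u\|^2+\|v\|^2)+u^\top Av/M .$$
Guarantee (4) determines it to within $3/(8M)$, and so determines the integer $u^\top Av$. The margin permits rounding the rows to $O(\log M)$ bits. Under OMv, $n$ such online queries cannot be answered in time $O(n^{3-a})$, even after polynomial preprocessing [15]. ∎

Lowering the exponent in the term $M^\omega$ would thus give a faster solver for dense linear systems. Under OMv, the dependence on $1/\varepsilon$ cannot be made polylogarithmic.

## 5 Closing the loop: Safe MPC with cascaded ensembles

We consider the SafeMPC scheme of [2] in the form used in [1, Sec. 5.1]. It requires an admissible backup controller with a robustly invariant safe set, and feasibility at the initial state. Its propagation map must over-approximate the successor states whenever the confidence intervals contain $g$.

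**Corollary 5.** Suppose these conditions hold and each of the $n_x$ components of $g$ satisfies the hypotheses of Theorem 3. Use the intervals $\hat\mu_t\pm\hat\nu_t$, updated during the first $N$ steps and frozen afterwards. Then the state and input constraints hold at all times with probability at least $1-n_x(\delta+\zeta)$.

*Proof.* By Theorem 3 and a union bound, with this probability every interval used contains the corresponding component of $g$. On this event, the deterministic safety argument of [2] applies. ∎

Exploration objectives built from the posterior standard deviation, such as the one in [1], are also reproduced to relative accuracy $\varepsilon$.

## 6 Conclusions

A uniform GP uncertainty bound can be maintained under closed-loop data, to within a factor $1+\varepsilon$, with subquadratic work per sample. Up to factors polynomial in the dimension, $1/\varepsilon$ and logarithms, a whole run costs as much as one dense offline regression, and an evaluation costs as much as computing the features. Open directions are smaller overheads, memory independent of $N$, and an analysis in finite precision.

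# Appendix

Appendix A proves three lemmas on regression with a finite set of feature vectors. Appendices B and C prove Theorems 2 and 3.

## A Auxiliary results

In Appendices A and B we identify points with equal features, so $|\mathcal Z|\le F$. Let $u:\mathcal Z\to\mathbb R^n$ with $n\le M$. A *design* for $u$ is a matrix $U$ whose rows $u_i^\top$ are values of $u$, with repetitions allowed. For $D\subset\mathcal Z$, let $P_D$ be the orthogonal projector onto the span of $u(D)$, and let $P_D^\perp=I-P_D$.

The effective dimension $d_{\rm eff}(U)=\operatorname{tr}\bigl(U(I+U^\top U)^{-1}U^\top\bigr)$ does not decrease when rows are added. It satisfies
$$d_{\rm eff}(U)\le\sum_i\min\Bigl\{1,\;u_i^\top\Bigl(I+\sum_{l<i}u_lu_l^\top\Bigr)^{-1}u_i\Bigr\}.\tag{A.1}$$
For any vectors $x$ and $w$, completing the square gives
$$\|x-U^\top w\|^2+\|w\|^2=x^\top(I+U^\top U)^{-1}x+\|w-w^\circ\|_{I+UU^\top}^2,\tag{A.2}$$
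where $\|v\|_A^2=v^\top Av$ and
$$w^\circ=U(I+U^\top U)^{-1}x=U(x-U^\top w^\circ).$$

We use three published inequalities.

**(F1) Matrix Chernoff [25].** Let $X_i$ be independent positive semidefinite $n\times n$ matrices with $\|X_i\|\le a$ and $\sum_i\mathbb EX_i=I$. Then $\sum_iX_i\succeq I/2$ with probability at least $1-ne^{-1/(8a)}$.

**(F2) Matrix deviation [26].** Let $G$ have $q$ rows and independent $\mathcal N(0,1/q)$ entries. Let $\mathcal T$ be a subset of the unit ball and $h$ a standard Gaussian vector. With probability at least $1-2e^{-a^2}$,
$$\sup_{x\in\mathcal T}\bigl|\|Gx\|-\|x\|\bigr|\le Cq^{-1/2}\Bigl(\mathbb E\sup_{x\in\mathcal T}|h^\top x|+a\Bigr).$$

**(F3) Self-normalized bound [3, Thm. 1].** Let $\tau$ be a stopping time and $\psi$ an $\mathcal F_\tau$-measurable feature map. Let $\Psi_{\mathcal I}$ have rows $\psi(z_i)^\top$. With probability at least $1-\delta'$, for all $\mathcal I=(\tau,t]$ and all $a$,
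$$|e_{\mathcal I}^\top\Psi_{\mathcal I}a|\le R\sqrt{\ln\det(I+\Psi_{\mathcal I}^\top\Psi_{\mathcal I})+2\ln(1/\delta')}\;\sqrt{\|a\|^2+\|\Psi_{\mathcal I}a\|^2}.$$
This is the cited theorem for the predictable vectors $\psi(z_i)\mathbf 1\{i>\tau\}$, followed by Cauchy–Schwarz.

**Lemma A.1.** Let $U$ be a design with $d_{\rm eff}(U)\le s$, and let $\lambda\in(0,1]$. There is $D\subset\mathcal Z$ with
$$|D|\le16sL/\lambda,\qquad\|UP_D^\perp\|^2\le2\lambda,\qquad\|UP_D^\perp\|_{\rm F}^2\le2s.$$
The last two bounds persist when $D$ is enlarged.

*Proof.* Discard zero rows. Let $\Gamma=\lambda I+U^\top U$ and $\ell_i=u_i^\top\Gamma^{-1}u_i$, so that $\sum_i\ell_i\le s/\lambda$. Keep row $i$ independently with probability $\pi_i=\min\{1,8\ell_i\ln(4n)\}$, and set
$$\tilde\Gamma=\lambda I+\sum_{i\text{ kept}}u_iu_i^\top/\pi_i .$$
Apply (F1) to $\Gamma^{-1/2}\tilde\Gamma\Gamma^{-1/2}$, splitting the deterministic summands into small pieces. This gives $\tilde\Gamma\succeq\Gamma/2$ with probability at least $3/4$. By Markov's inequality, at most $16sL/\lambda$ rows are kept with probability at least $1/2$.

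Choose an outcome with both properties, and let $D$ be the set of kept points. Then
$$P_D^\perp\preceq\lambda\tilde\Gamma^{-1}\preceq2\lambda\Gamma^{-1}.$$
Both norm bounds follow by taking the norm and the trace of $UP_D^\perp U^\top$. Enlarging $D$ decreases $P_D^\perp$. ∎

**Lemma A.2 (one compression serves all future data).** Fix $u$ and $s\ge1$. Let $G$ have $q\ge C\eta^{-2}sL^2$ rows and independent $\mathcal N(0,1/q)$ entries. With probability at least $1-e^{-3L}$, the following holds for every design $U$ with $d_{\rm eff}(U)\le s$, every $z$ and every $w$: the vector $x=u(z)-U^\top w$ satisfies
$$\|Gx\|^2+\|w\|^2\approx_\eta\|x\|^2+\|w\|^2 .$$

*Proof.* For $|D|\le17sL$, let $\mathcal C_D$ be the absolutely convex hull of $0$ and the normalized nonzero vectors $P_D^\perp u(z')$, $z'\in\mathcal Z$. Define
$$\mathcal T_D=\{x:\|x\|\le1,\;P_D^\perp x\in\sqrt{2s}\,\mathcal C_D\}.$$
Splitting $x=P_Dx+P_D^\perp x$ gives
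$$\mathbb E\sup_{x\in\mathcal T_D}|h^\top x|\le\sqrt{|D|}+\sqrt{2s}\sqrt{2\ln(2F)}\le C\sqrt{sL}.$$
There are at most $e^{17sL^2}$ such sets $D$. Apply (F2) with $a^2=21sL^2$ to each. With the stated probability, $\bigl|\|Gx\|-\|x\|\bigr|\le\eta/4$ on every $\mathcal T_D$.

Now take $U,z,w$ as in the statement. Let $D$ be the set from Lemma A.1 with $\lambda=1$, together with $z$. Then
$$P_D^\perp x=-\sum_iw_iP_D^\perp u_i,\qquad \sum_i|w_i|\,\|P_D^\perp u_i\|\le\sqrt{2s}\,\|w\|.$$
Put $\varsigma^2=\|x\|^2+\|w\|^2$. We may assume $\varsigma>0$, and then $x/\varsigma\in\mathcal T_D$. Hence $(\|Gx\|^2+\|w\|^2)^{1/2}$ differs from $\varsigma$ by at most $\eta\varsigma/4$. ∎

For an interval $\mathcal I$, let $U_{\mathcal I}$ have rows $u(z_i)^\top$, $i\in\mathcal I$. Call $v\in\mathbb R^{\mathcal I}$ *$(u,s,\varsigma)$-regular* if
$$v=U_{\mathcal I}x,\qquad x=u(z)-U^\top w,\qquad\|x\|^2+\|w\|^2\le\varsigma^2$$
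for some $z$, some $w$, and some design $U$ that contains the rows of $U_{\mathcal I}$ and has $d_{\rm eff}(U)\le s$.

**Lemma A.3 (nearby regular weights see nearly the same noise).** Let $\tau$ be a stopping time, let $u,u'$ be $\mathcal F_\tau$-measurable, and let $\lambda\in(0,1]$. Set $L'=L+\ln(1/\lambda)$. With probability at least $1-3e^{-3L}$, the following holds provided $\|u\|,\|u'\|\le2\kappa$ on $\mathcal Z$. For all $\mathcal I=(\tau,t]$ with $t\le N$, all $s\ge1$ and $\varsigma\ge0$, every $(u,s,\varsigma)$-regular $v$ and every $(u',s,\varsigma)$-regular $v'$,
$$|e_{\mathcal I}^\top(v-v')|\le CRL'\sqrt s\,\Bigl(\sqrt\lambda\,\varsigma+\frac{\|v-v'\|}{\sqrt\lambda}\Bigr).$$

*Proof.* Primes mark objects belonging to $u'$. Apply (F3) to $u$ and to $u'$ with $\delta'=e^{-3L}$. For each nonempty $D\subset\mathcal Z$, also apply it to
$$\psi_D=\lambda^{-1}(P_Du,\;P_D'u')$$
with $\delta'=e^{-4L|D|}$. Since $F\le e^L/8$, the failure probabilities sum to at most $3e^{-3L}$.

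Given $v$ and $v'$, let $D$ contain $z$, $z'$ and the sets from Lemma A.1 for $U$ and $U'$. Then $|D|\le34sL/\lambda$. Because $P_D^\perp x=-P_D^\perp U^\top w$,
$$\|P_D^\perp x\|\le\sqrt{2\lambda}\,\varsigma,\qquad\|U_{\mathcal I}P_D^\perp x\|\le2\lambda\varsigma .$$
The inequality $\ln(1+a)\le\frac a{1+a}(1+\ln(1+a))$, applied to the eigenvalues, gives $\ln\det(I+U_{\mathcal I}^\top U_{\mathcal I})\le CsL$. Hence (F3) yields
$$|e_{\mathcal I}^\top U_{\mathcal I}P_D^\perp x|\le CR\sqrt{sL\lambda}\,\varsigma,$$
and the same holds with primes.

The rest of $v-v'$ is
$$U_{\mathcal I}P_Dx-U_{\mathcal I}'P_D'x'=\Psi_{D,\mathcal I}\,a,\qquad a=\lambda(P_Dx,\,-P_D'x').$$
Here $\|a\|\le2\lambda\varsigma$ and $\|\Psi_{D,\mathcal I}a\|\le\|v-v'\|+4\lambda\varsigma$. The matrix $\Psi_{D,\mathcal I}$ has rank at most $2|D|$, so its log-determinant in (F3) is at most
$$2|D|\ln(1+8N\kappa^2/\lambda^2)\le4|D|L'.$$
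This part therefore contributes at most $CRL'\sqrt{s/\lambda}\,(\lambda\varsigma+\|v-v'\|)$. Adding the three contributions proves the claim. ∎

## B Proof of Theorem 2

Let $\theta=(2J+2)\eta\le4L\eta$. We take $c$ so small that $\theta\le1/4$ and $\eta\le1/12$.

**Step 1: the good event.** For each ensemble, let $\bar S$ be its factor before compression. Thus $\bar S=SW$ in a refresh and $\bar S=I$ for an initial ensemble. We require:

- $WW^\top\approx_\eta A^{-1}$ in every refresh;
- the conclusion of Lemma A.2 for every ensemble of level $j$, with $u=\bar S^\top\phi$ and $s=4\cdot2^j$ (it is trivial if $G=I$);
- the conclusion of Lemma A.3 with $\lambda=\sqrt\theta$ for every ensemble $(\tau,m,S)$, for both pairs $(u,u')=(S^\top\phi,\phi)$ and $(0,\phi)$;
- $|e_t|\le R\sqrt{6L}$ for all $t\le N$.

Each $\Pi$ is independent of the matrix it embeds, and each $G$ is independent of its $\bar S$. Every time stamp $\tau$ is a stopping time, and the corresponding factor is $\mathcal F_\tau$-measurable. There are at most $4N$ ensembles, so the total failure probability is at most $34Ne^{-3L}\le\zeta$. The rest of the proof takes place on this event.

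**Step 2: the variance.** For a factor $S$ with time stamp $\tau\le t$, define
$$\mathcal E_{S,t}(z,w)=\bigl\|S^\top\bigl(\phi(z)-\Phi_{(\tau,t]}^\top w\bigr)\bigr\|^2+\|w\|^2,\qquad v_{S,t}(z)=\min_w\mathcal E_{S,t}(z,w).$$
The exact prior is the factor $I$ with time stamp $0$. By (A.2), $v_{I,t}=\sigma_t^2$.

Call ensemble $(j,i)$ *alive* at time $t$ if $i2^j\le T(t)<(i+3)2^j$. The output ensemble is alive. The parent $(j+1,i')$ of an alive ensemble is alive, because $2i'\le i\le2i'+3$.

We prove by induction on $t\ge0$ that
$$v_{S,t}\approx_\theta\sigma_t^2\ \text{ for every alive ensemble},\qquad\hat\sigma_t^2\approx_\theta\sigma_t^2.\tag{B.1}$$

Assume (B.1) at all earlier times. Consider an alive ensemble of level $j$, with time stamp $\tau'$ and factors $\bar S$ and $S'$ before and after compression. If it has a parent $(\tau,m,S)$, then $\bar S\bar S^\top\approx_\eta SA^{-1}S^\top$. By (A.2), for every $t'\ge\tau'$,
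$$\mathcal E_{\bar S,t'}(z,w)\approx_\eta\min_{w_{\mathcal I}}\mathcal E_{S,t'}\bigl(z,(w_{\mathcal I},w)\bigr),\qquad\mathcal I=(\tau,\tau'].$$
The induction hypothesis thus gives $v_{\bar S,t'}\le2\sigma_{t'}^2\le4\hat\sigma_{t'}^2$ for $\tau'\le t'<t$. The same holds for an initial ensemble, where $v_{\bar S,t'}=\sigma_{t'}^2$.

The interval $(\tau',t]$ meets at most $3\cdot2^j$ blocks. By (3), the values $\hat\sigma_{i-1}^2(z_i)$ in a block sum to at most $\eta$ once the sample that closes the block is excluded. So (A.1) gives
$$d_{\rm eff}(\Phi_{(\tau',t]}\bar S)\le\sum_{\tau'<i\le t}\min\{1,4\hat\sigma_{i-1}^2(z_i)\}\le3\cdot2^j(1+4\eta)\le4\cdot2^j.$$
The conclusion of Lemma A.2 therefore applies. For an ensemble with a parent,
$$\mathcal E_{S',t}(z,w)\approx_{2\eta}\min_{w_{\mathcal I}}\mathcal E_{S,t}\bigl(z,(w_{\mathcal I},w)\bigr),\tag{B.2}$$
and for an initial ensemble, $\mathcal E_{S',t}\approx_\eta\mathcal E_{I,t}$.

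Minimize over $w$ and follow the chain of at most $J$ parents. This gives $v_{S',t}\approx_{(2J+1)\eta}\sigma_t^2$.

For the output ensemble with factor $S$, the samples since the last tick satisfy $\sum_i\|S^\top\phi(z_i)\|^2\le\eta$. Hence $v_{S,t}\le\hat\sigma_t^2\le(1+\eta)v_{S,t}$. This proves (B.1), and with it (4).

**Step 3: the total cost.** A completed block either has $H$ samples or satisfies $\sum_i\sigma_{i-1}^2(z_i)>\eta/2$. In the second case it increases (1) by at least $\eta/4$. Hence
$$T(t)\le t/H+4\gamma_t/\eta .$$
Proposition 1 and $\gamma_t\le M\ln(1+N\kappa^2)\le2ML$ now give the cost bound.

**Step 4: the weights of the cascade.** Fix $t$ and $z$, and write $\sigma=\sigma_t(z)$. Let $(\tau_j,m_j,S_j)$, $j=0,\dots,j^*$, be the output ensemble and its ancestors. Thus $\tau_{j^*}=0$ and $m_{j^*}=0$. With $\tau_{-1}=t$, set
$$\mathcal I_j=(\tau_j,\tau_{j-1}],\qquad U_j=\Phi_{\mathcal I_j}S_j,\qquad A_j=I+U_j^\top U_j.$$
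Define $w\in\mathbb R^t$ by $w_{\mathcal I_0}=0$, $x_0=\phi(z)$ and, for $j\ge1$,
$$w_{\mathcal I_j}=U_jA_j^{-1}S_j^\top x_{j-1},\qquad x_j=x_{j-1}-\Phi_{\mathcal I_j}^\top w_{\mathcal I_j}.$$
By (A.2), $w_{\mathcal I_j}$ attains the minimum in (B.2), and $w_{\mathcal I_j}=U_jS_j^\top x_j$. Starting from $\mathcal E_{S_0,t}(z,0)=\hat\sigma_t^2(z)$, we obtain for all $j$
$$\|S_j^\top x_j\|^2+\|w_{(\tau_j,t]}\|^2\le e^{2\theta}\sigma^2,\qquad\mathcal E_{I,t}(z,w)\le e^{2\theta}\sigma^2.\tag{B.3}$$
Let $w^*=\Phi_tV_t^{-1}\phi(z)$ be the exact weights, so that $\mu_t(z)=w^{*\top}y_{1:t}$. By (A.2) and (B.3),
$$\|w-w^*\|_{I+\Phi_t\Phi_t^\top}^2\le3\theta\sigma^2.\tag{B.4}$$

Let $\rho_j=y_{\mathcal I_j}-\Phi_{\mathcal I_j}m_j$. Write the vector computed in step 2 of the refresh as $A_j^{-1}U_j^\top\rho_j+\Delta_j$. Then
$$x_{j-1}^\top m_{j-1}=x_j^\top m_j+w_{\mathcal I_j}^\top y_{\mathcal I_j}+x_{j-1}^\top S_j\Delta_j .$$
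Summing over $j$ gives
$$\hat\mu_t(z)-\mu_t(z)=(w-w^*)^\top g_{1:t}+(w-w^*)^\top e_{1:t}+\sum_{j\ge1}x_{j-1}^\top S_j\Delta_j.\tag{B.5}$$

**Step 5: the three terms of (B.5).**

*Signal.* By (B.4), the first term is at most $\sqrt{3\theta}\,\sigma B_t\le\varepsilon\sigma B_t/2$ in absolute value.

*Noise.* Put $s=3\gamma_t+1$ and $\varsigma=\sqrt2\,\sigma$. By (A.1), (B.1) and $\min\{1,2a\}\le3\ln(1+a)$, the designs $\Phi_{(\tau_j,t]}S_j$ have effective dimension at most $s$. So does $\Phi_t$. Consequently:

- for $j\ge1$, $w_{\mathcal I_j}$ is $(S_j^\top\phi,s,\varsigma)$-regular, by (B.3);
- $w_{\mathcal I_0}=0$ is $(0,s,\varsigma)$-regular;
- every $w^*_{\mathcal I_j}$ is $(\phi,s,\varsigma)$-regular, because $w^*=\Phi_t(\phi(z)-\Phi_t^\top w^*)$.

Apply Lemma A.3 on each of the at most $2L$ intervals, using (B.4) and $\lambda=\sqrt\theta$:
$$|(w-w^*)^\top e_{1:t}|\le CRL\bigl(L+\ln(1/\theta)\bigr)\theta^{1/4}\sqrt{\gamma_t+1}\;\sigma .$$
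We have $\theta\le4c\varepsilon^4L^{-8}$ and $\ln(1/\theta)\le13L+\ln(1/c)$. For small $c$, the right side is thus at most $\varepsilon\sigma R\sqrt{\gamma_t+1}/2$.

*Solver error.* Each iteration contracts the error in the $A_j$-norm by a factor $e^\eta-1\le1/2$. The exact solution has $A_j$-norm at most $\|\rho_j\|$. Hence $\|\Delta_j\|_{A_j}\le2^{-r}\|\rho_j\|$, and the computed vector has norm at most $2\|\rho_j\|$.

Let $Y_j=\|y_{1:t}\|_\infty+\max_{z'}|\phi(z')^\top m_j|$, so that $\|\rho_j\|\le\sqrt NY_j$. By (B.1) at time $\tau_j$, $\|S_j^\top\phi\|\le\sqrt2\kappa$. Therefore
$$Y_{j-1}\le(1+3\kappa\sqrt N)Y_j\le e^LY_j,\qquad Y_{j^*}\le\sqrt{1+N\kappa^2}\,B_t+R\sqrt{6L}.$$
By (A.2) and (B.3), $\|S_j^\top x_{j-1}\|_{A_j^{-1}}\le\sqrt2\,\sigma$. The last term of (B.5) is thus at most $2^{-r}e^{O(L^2)}\sigma(B_t+R)$ in absolute value. This is at most $\varepsilon\sigma(B_t+R)/2$ when the constant in $r$ is large.

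Adding the three bounds proves (5). ∎

## C Proof of Theorem 3

Let $\varepsilon_0=\varepsilon/10$, $s=1+4N\kappa^2$ and $k_z=k(\cdot,z)$. For points $z,z_1,\dots,z_t$ with $t\le N$, a scalar $a$ and $w\in\mathbb R^t$, define
$$\mathcal E^k(a,w)=\Bigl\|ak_z-\sum_iw_ik_{z_i}\Bigr\|_{\mathcal H_k}^2+\|w\|^2 .$$
Define $\mathcal E^\phi$ in the same way for a feature map $\phi$. Since $\|k_z\|=\kappa$, the triangle inequality and Cauchy–Schwarz give
$$\kappa(|a|+\|w\|_1)\le\Bigl\|ak_z-\sum_iw_ik_{z_i}\Bigr\|+2\kappa\|w\|_1\le\sqrt{s\,\mathcal E^k(a,w)}.\tag{C.1}$$

**Step 1: a feature map with finite range.** We construct $\phi$ such that
$$\mathcal E^\phi\approx_{\varepsilon_0}\mathcal E^k\quad\text{for all points and all }(a,w).\tag{C.2}$$

Round $z$ to a point $[z]$ of the grid with mesh $h=\varepsilon_0^2/(128\Lambda s)$. The grid has $F\le(2/h)^d$ points. By (6), $\|k_z-k_{[z]}\|\le\kappa\sqrt{2\Lambda h}$. By (C.1), rounding all points changes $\sqrt{\mathcal E^k}$ by a relative amount of at most $\varepsilon_0/8$. It therefore changes $\mathcal E^k$ by a factor within $e^{\pm\varepsilon_0/2}$. In case (a), the DTF features evaluated at $[z]$ thus satisfy (C.2).

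In case (b), draw $\xi_1,\dots,\xi_Q$ independently from the normalized spectral measure. Let
$$\phi(z)=\kappa Q^{-1/2}\bigl(\cos2\pi\xi_l^\top[z],\;\sin2\pi\xi_l^\top[z]\bigr)_{l\le Q}.$$

We use [27, Thm. 1.1]. Let $X_1,\dots,X_Q$ be independent copies of a vector $X\in\mathbb C^F$ whose entries have modulus at most one. Write $\chi(f)=\mathbb E|\langle f,X\rangle|^2$, and let $\hat\chi(f)$ be its empirical average. Let $\mathcal T\subset\{\|f\|_1\le\sqrt s\}$, let $\rho>0$ be below an absolute constant, and let $Q\ge C\rho^{-2}s\ln(eF)\ln^2(s/\rho)$. Then, with probability at least $1-2e^{-\rho^2Q/s}$,
$$\sup_{\mathcal T}|\hat\chi-\chi|\le C\rho\Bigl(1+\sup_{\mathcal T}\chi\Bigr).$$

Take $X=(e^{2\pi i\xi^\top z})_z$, indexed by the grid, and $\mathcal T=\{f\text{ real}:\chi(f)\le1,\ \|f\|_1\le\sqrt s\}$. Choose $\rho=c\varepsilon_0$ and a sufficiently large $Q=\tilde O(s)$. By homogeneity, with probability at least $1-\zeta/2$, every real $f$ satisfies
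$$|\hat\chi(f)-\chi(f)|\le\tfrac{\varepsilon_0}4\max\{\chi(f),\,\|f\|_1^2/s\}.$$
Let $f$ place mass $a$ at $[z]$ and mass $-w_i$ at each $[z_i]$. At the rounded points, $\mathcal E^k=\kappa^2\chi(f)+\|w\|^2$ and $\mathcal E^\phi=\kappa^2\hat\chi(f)+\|w\|^2$. By (C.1), they differ by at most $\varepsilon_0\mathcal E^k/4$. This proves (C.2).

In both cases $\phi$ has $\tilde O(M)$ components and norm $\kappa$. Moreover, $\ln F=O(d\ln(\Lambda s/\varepsilon))$.

**Step 2: the exact posterior of $\phi$.** Mark its quantities with the superscript $\phi$. Taking $a=1$ in (C.2) and minimizing over $w$ gives $(\sigma_t^\phi)^2\approx_{\varepsilon_0}\sigma_t^2$. By (1) and concavity of the logarithm, $\gamma_t^\phi\approx_{\varepsilon_0}\gamma_t$.

Taking $a=0$ gives $I+\Phi_t\Phi_t^\top\approx_{\varepsilon_0}I+K_t$. Hence
$$B_t\le e^{\varepsilon_0}(B+p\sqrt t).$$

Let $w^*$ be the exact weights for $\phi$. Then
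$$|g(z)-\mu_t^\phi(z)|\le p+B\sqrt{\mathcal E^k(1,w^*)}+p\sqrt t\,\|w^*\|+|w^{*\top}e_{1:t}|.$$
Now use (C.2), the identity $\mathcal E^\phi(1,w^*)=\sigma_t^\phi(z)^2$, and (F3) for the coefficient vector $V_t^{-1}\phi(z)$. Outside a further event of probability $\delta$, for all $t\le N$ and all $z$,
$$|g(z)-\mu_t^\phi(z)|\le p+e^{\varepsilon_0}\sigma_t^\phi(z)\,\beta_t(\gamma_t^\phi).$$

**Step 3: the cascade.** Apply Theorem 2 to $\phi$, conditionally on the frequencies, with accuracy $\varepsilon_0$ and failure probability $\zeta/2$. Since $2\ln(1/\delta)\ge1$, inequality (5) gives
$$|g(z)-\hat\mu_t(z)|\le p+e^{2\varepsilon_0}\sigma_t^\phi(z)\,\beta_t(\gamma_t^\phi).$$
By (4) and (1), $\hat\gamma_t\approx_{\varepsilon_0}\gamma_t^\phi$. Therefore
$$\hat\sigma_t\,\beta_t(\hat\gamma_t)\approx_{\varepsilon_0}\sigma_t^\phi\,\beta_t(\gamma_t^\phi)\approx_{\varepsilon_0}\sigma_t\,\beta_t(\gamma_t).$$
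The width (8) is thus valid, and
$$\hat\nu_t\le p+e^{5\varepsilon_0}\sigma_t\,\beta_t(\gamma_t)\le(1+\varepsilon)\nu_t .$$
Also $\hat\sigma_t^2\approx_{2\varepsilon_0}\sigma_t^2$, which completes (7). The failure probabilities sum to at most $\delta+\zeta$. Evaluating $\phi$ takes $\tilde O(M)$ operations, so the costs follow from Proposition 1 and Theorem 2. ∎
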